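\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\renewcommand{\H}{\mathcal H}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Oh}{\Omega_{\mathrm{hid}}}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Gradient flow of wide multi-layer ReLU networks]{On the gradient flow of infinitely wide multi-layer ReLU networks\\ \footnotesize{Existence, uniqueness by rough initialization and the mean field limit}}
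\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $L^2$-gradient flow of infinitely wide ReLU networks with several hidden layers, which E and Wojtowytsch introduced at a formal level. Global solutions exist for every depth, all square-integrable initial weights and all compactly supported data, provided that neurons may split. They are not unique in general.

Our main result is that an arbitrarily small Gaussian perturbation of balanced initial weights restores uniqueness for all time. No noise is added to the dynamics and the activation is not smoothed. This holds for inputs with a bounded density in dimension $d\geq16$, for three-layer networks and for networks of any depth whose hidden layers are all connected to the first. Gradient descent with finite width, finite step size and $N$ samples converges to this solution, with sampling error $N^{-1/2+o(1)}$.
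\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The mean field theory of neural networks replaces the training of a wide network by a deterministic evolution of infinitely many neurons \cite{CB,MMN}. This is justified only if the limiting evolution exists and is determined by its initial state. For the ReLU activation neither property is obvious, because the gradient contains the discontinuous function $\sigma'$.

With one hidden layer, the discontinuity of a neuron lies on a hyperplane. A regular data distribution averages it out, and the flow is well-posed \cite{W}. With two hidden layers, the discontinuity lies on the zero set of a function which is itself being learned. This set can have positive measure, however regular the data are. E and Wojtowytsch \cite{EW} introduced the $L^2$-gradient flow for such networks and bounded the growth of the path-norm along it. They had to assume that solutions exist, and they explain in their Appendix B that irregular level sets appear to force a theory of weak solutions.

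We construct weak solutions, and then show that a suitable random initialization makes them classical and unique. The results are the following.

\begin{enumerate}
\item For every depth, gradient descent has subsequential limits as the width grows and the step size vanishes. They are global solutions of the gradient flow and satisfy the energy identity (Theorem \ref{thm existence}).
\item Assume that the inputs have a bounded density in dimension $d\geq 16$ and that every later hidden layer is connected to the first. The second assumption is automatic for two hidden layers. For an explicit class of {\em rough} initial weights, the solution is unique and continuously differentiable for all time (Theorem \ref{thm main}). The class does not depend on the data or the loss.
\item Gradient descent on a finite network and a finite sample follows this solution. The error is $\eps^{1-o(1)}$, where $\eps$ is the sum of the initial error, $N^{-1/2}$ and the square root of the step size (Theorem \ref{thm main}).
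\item Uniqueness is generic in the sense of Baire among weights whose first layer is balanced (Corollary \ref{cor generic}). It does not hold for all such weights (Example \ref{example nonunique}).
\end{enumerate}

The idea is that training cannot undo the initialization. The pre-activation of a neuron is the sum of a Gaussian field, which comes from its initial weights, and a trained part. We show that the Gaussian field stays irregular on all scales, although the features from which it is built move. We also show that the trained parts of all neurons lie in a set of much smaller metric entropy. No element of this set can flatten the Gaussian field, so the pre-activation is close to zero only on a small set of inputs.

The multi-layer mean field limits of \cite{AOY,SS,NP,FLYZ,Chen} assume a differentiable activation. For finite ReLU networks, differential inclusions and the associated chain rule were developed in \cite{DDKL,BP}. Our notion of solution is an infinite-dimensional version of that in \cite{BP}. To our knowledge, Theorem \ref{thm main} is the first global uniqueness theorem and continuous-time mean field limit for ReLU networks with more than one trained hidden layer and general labels.

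Several ideas are borrowed. That an irregular function regularizes a singular differential equation is known from \cite{Davie,CG}. Local times of Gaussian processes were related to local nondeterminism by Berman \cite{Berman}, and bounded uniformly over classes of curves by Bass and Burdzy \cite{BB}. The final stability argument is of Yudovich type \cite{Y}; a related modulus of continuity appears for residual networks in \cite{CCM}. Topological arguments for the persistence of neuron diversity go back to \cite{CB}, see also \cite{W,NP}.

In Section \ref{section flows} we define the gradient flow and prove existence. Rough initializations and the main theorem are presented in Section \ref{section rough}. Section \ref{section level} contains the estimate on level sets, from which the main theorem is deduced in Section \ref{section stability}. Section \ref{section conclusion} lists what remains open. Classical tools are stated in the appendix.

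\subsection{Conventions and notation}
We write $\sigma(z)=\max\{z,0\}$. The data distribution $\P$ is a compactly supported probability measure on $\R^d\times\R$. Its first marginal is also denoted by $\P$ and has support $K$. We identify $x\in\R^d$ with $(x,1)\in\R^{d+1}$. The symbol $\E$ refers to auxiliary randomness only. The loss $\Psi:\R\times\R\to[0,\infty)$ and its derivative $\partial_1\Psi$ are locally Lipschitz.

Norms $\|\cdot\|$ without subscript are $L^2$-norms. The entropy $\H(\U,\delta)$ is the logarithm of the number of $\delta$-balls needed to cover $\U$, in the supremum norm unless stated otherwise. Constants $C,c>0$ may depend on the architecture, $\P$, $\Psi$, a time horizon $T$, a bound on the norm of the weights, and the data of Definition \ref{def rough}.

\section{Gradient flows of multi-layer networks}\label{section flows}

\subsection{Networks with Hilbert weights}
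Let $L\geq2$. We equip $\Omega_0=\{1,\dots,d+1\}$ and $\Omega_{L+1}=\{*\}$ with counting measure, and take $\Omega_1,\dots,\Omega_L$ to be copies of $(0,1)$ with Lebesgue measure. Let $(\Omega,\pi)$ be their disjoint union and $\Oh=\Omega_1\cup\dots\cup\Omega_L$ the set of hidden neurons.

An {\em architecture} is a set of pairs $(\ell,k)$ with $k<\ell$, for which we say that layer $\ell$ {\em reads} layer $k$. Every layer reads its predecessor, and the output reads only layer $L$. The architecture is {\em plain} if there are no other pairs. Let $\A\subseteq L^2(\Omega\times\Omega)$ consist of the kernels supported on the corresponding blocks $\Omega_\ell\times\Omega_k$, and let $\Pi$ be the orthogonal projection onto $\A$. We identify kernels with integral operators.

For $A\in\A$ and $x\in K$, the functions $z=z_A(x)$ and $h=h_A(x)$ in $L^2(\Omega)$ are determined layer by layer through
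\[
h=x\ \text{ on }\Omega_0,\qquad z=Ah,\qquad h=\sigma(z)\ \text{ on }\Oh,\qquad h(*)=0.
\]
The output, the residual and the risk are
\[
f_A(x)=z(*),\qquad r_A(x,y)=\partial_1\Psi(f_A(x),y),\qquad \Risk(A)=\int\Psi(f_A(x),y)\,\d\P.
\]
For plain architectures, this is the model of \cite[Section 4]{EW} up to a fixed scaling of the input. Finite networks correspond to step functions $A$. For these, gradient descent in $\A$ is ordinary gradient descent with mean field learning rates \cite[Section 5]{EW}.

The incoming and outgoing weights of a neuron $\theta$ are $b_\theta=A(\theta,\cdot)$ and $c_\theta=A(\cdot,\theta)$. Induction over the layers gives, on bounded subsets of $\A$,
\begin{equation}\label{eq lipschitz}
\|h_A(x)\|\leq C,\qquad \|h_A(x)-h_{A'}(x')\|+\|z_A(x)-z_{A'}(x')\|\leq C\big(\|A-A'\|+|x-x'|\big).
\end{equation}

\subsection{Definition and first properties}
A {\em gate} for $(A,x)$ is a measurable function $s:\Oh\to[0,1]$ which equals $1$ where $z>0$ and $0$ where $z<0$. Backpropagation with this gate produces $q\in L^2(\Omega)$ through
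\[
q(*)=1,\qquad q=s\,A^*q\ \text{ on }\Oh,\qquad q=0\ \text{ on }\Omega_0.
\]
Let $Q(A,x)$ be the closed convex hull of all such $q$.

\begin{definition}
A {\em gradient flow} is a locally Lipschitz curve $A_t$ in $\A$ such that
\begin{equation}\label{eq flow}
\dot A_t=-\int r_{A_t}(x,y)\,\Pi\big(q_t(x,y)\otimes h_{A_t}(x)\big)\,\d\P
\end{equation}
for almost every $t$, where $q$ is measurable and $q_t(x,y)\in Q(A_t,x)$ almost everywhere. {\em Gradient descent} with step size $\eta>0$ is a piecewise linear curve for which the right hand side is evaluated at time $\eta\lfloor t/\eta\rfloor$, with any measurable choice of $q$. We regard gradient flows as the case $\eta=0$.
\end{definition}

In particular, every convention $\sigma'(0)\in[0,1]$ is allowed.

\begin{lemma}\label{lemma gates}
The following are true.
\begin{enumerate}
\item Every $q\in Q(A,x)$ satisfies $\|q\|\leq C$. On $\Oh$ we have $|q(\theta)|\leq C\|c_\theta\|$, and $q=1_{\{z>0\}}A^*q$ wherever $z\neq0$.
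\item If $A^n\to A$ and $q^n\in Q(A^n,x)$, then $\dist(q^n,Q(A,x))\to0$.
\item A locally uniform limit of gradient descent trajectories with step sizes $\eta_n\to0$ is a gradient flow.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf First claim.} These properties hold for a single gate, and they define a closed convex set.

{\bf Second claim.} By convexity, we may assume that $q^n$ comes from a gate $s^n$. Let $\tilde s^n$ be the gate for $(A,x)$ which agrees with $s^n$ on $\{z_A(x)=0\}$, and let $\tilde q^n\in Q(A,x)$ be the corresponding vector. Then $s^n-\tilde s^n\to0$ in measure, and on $\Oh$
\[
q^n-\tilde q^n=s^n\big((A^n)^*q^n-A^*\tilde q^n\big)+(s^n-\tilde s^n)\,A^*\tilde q^n.
\]
The last term is dominated by $C\|c_\theta\|$, so it tends to zero in $L^2$. Downward induction over the layers gives $\|q^n-\tilde q^n\|\to0$.

{\bf Third claim.} Along a subsequence, the selections $q^n$ converge weakly to some $q$ in $L^2(\d t\otimes\P;L^2(\Omega))$ on bounded time intervals. Since $r$ and $h$ converge uniformly, \eqref{eq flow} holds in the limit. By Mazur's lemma, convex combinations of the tails of $(q^n)$ converge to $q$ almost everywhere. The second claim then gives $q_t(x,y)\in Q(A_t,x)$.
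\end{proof}

We will also need the equation of a single neuron. Fix a gradient flow and a hidden layer $\ell$. Let $H_t(x)$ be the restriction of $h_{A_t}(x)$ to the layers which $\ell$ reads, and $B_t(x,y)$ the restriction of $r_{A_t}q_t$ to the layers which read $\ell$. Both are bounded on $[0,T]$, and $H$ is Lipschitz in $(t,x)$. By Fubini's theorem, almost every $\theta\in\Omega_\ell$ satisfies
\begin{equation}\label{eq neuron}
\dot b_\theta=-\int\mu_\theta\,H\,\d\P,\qquad \dot c_\theta=-\int\sigma(z_\theta)\,B\,\d\P,\qquad z_\theta(t,x)=\langle b_\theta(t),H_t(x)\rangle,
\end{equation}
where the scalar function $\mu_\theta=r\,q(\theta)$ of $(t,x,y)$ obeys
\begin{equation}\label{eq forcing}
|\mu_\theta|\leq C\|c_\theta\|,\qquad \mu_\theta=1_{\{z_\theta>0\}}\langle c_\theta,B\rangle\quad\text{wherever }z_\theta\neq0.
\end{equation}
Gronwall's inequality gives
\begin{equation}\label{eq neuron bound}
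\|b_\theta(t)\|+\|c_\theta(t)\|\leq C\big(\|b_\theta(0)\|+\|c_\theta(0)\|\big)\qquad\text{for }t\leq T.
\end{equation}
The same bound holds for gradient descent as long as $\|A_t\|$ stays bounded.

\begin{lemma}\label{lemma energy}
Every gradient flow satisfies $\frac{\d}{\d t}\Risk(A_t)=-\|\dot A_t\|^2$ almost everywhere, and hence $\|A_t-A_0\|\leq\sqrt{t\,\Risk(A_0)}$. For almost every hidden neuron, $\|b_\theta\|^2-\|c_\theta\|^2$ is constant in time.
\end{lemma}

For finite networks, these facts are known \cite{BP,DHL}.

\begin{proof}
Fix $(x,y)$. For almost every neuron, $z$ is absolutely continuous in $t$. Thus $\dot z=\dot h=0$ almost everywhere on $\{z=0\}$, and $q\dot z=(A^*q)\dot h$ almost everywhere on $\Oh$. Pairing $\dot z=\dot Ah+A\dot h$ with $q$ leaves $\dot f=\langle q,\dot Ah\rangle$. We multiply by $r$ and integrate to obtain the energy identity. The displacement bound follows by the Cauchy--Schwarz inequality. Finally, $qz=(A^*q)h$ on $\Oh$, so $\langle b_\theta,\dot b_\theta\rangle=\langle c_\theta,\dot c_\theta\rangle$.
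\end{proof}

\subsection{Existence}
Neurons with the same limiting initial weights can leave a kink in different directions. To allow for this, we call $\phi:\Omega\to\Omega$ a {\em relabeling} if it fixes the input and the output and maps each hidden layer to itself, preserving the measure. It need not be injective. We write $A^\phi=A\circ(\phi\times\phi)$. The map $A\mapsto A^\phi$ is a linear isometry which preserves $f_A$, gradient flows and gradient descent.

\begin{theorem}[Existence]\label{thm existence}
Let the architecture and $\P$ be arbitrary. Let $A^n$ be gradient descent trajectories with $A^n_0\to A_0$ in $\A$ and $\eta_n\to0$. Along a subsequence, there are relabelings $\phi_n$ and $\phi$ such that $(A^n)^{\phi_n}$ converges locally uniformly on $[0,\infty)$ to a gradient flow starting at $A_0^\phi$.
\end{theorem}

\begin{proof}
We freeze $A^n$ at the first grid time $T_n$ at which $\|A^n_t-A^n_0\|>1+\sqrt{t\,\Risk(A_0)}$. The frozen curves are uniformly Lipschitz on bounded intervals.

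{\bf Compactness.} Fix a rational $t>0$. By \eqref{eq flow}, the operators $U^n=A^n_t-A^n_0$ are bounded in trace norm. Their singular value decompositions therefore satisfy
\[
U^n=\sum_{i}\lambda_i^n\,e_i^n\otimes \tilde e_i^n,\qquad 0\leq \lambda^n_i\leq C/i.
\]
The functions $\lambda_i^ne_i^n=U^n\tilde e_i^n$ and $\lambda_i^n\tilde e_i^n=(U^n)^*e_i^n$ are bounded on $\Oh$ by $C(\|b^n_\theta(0)\|+\|c^n_\theta(0)\|)$, due to \eqref{eq neuron bound}. Since $A_0^n$ converges, their squares are uniformly integrable.

For $\theta$ uniformly distributed in a hidden layer, collect $\theta$ and the values at $\theta$ of these functions, for all $i$ and all rational $t$. This is a tight sequence of random elements of $(0,1)\times\R^\N$. We apply the theorems of Prokhorov and Skorokhod in each layer and let $\phi_n$ be the first coordinate of the Skorokhod representation. Then $\phi_n\to\phi$ almost everywhere for a relabeling $\phi$. The compositions of the above functions with $\phi_n$ converge almost everywhere, and hence in $L^2$. We may also assume that their values on $\Omega_0\cup\Omega_{L+1}$ and the numbers $\lambda_i^n$ converge.

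Each term of $(U^n)^{\phi_n}$ now converges, to zero if $\lambda_i^n\to0$. The terms with $i>I$ have total squared norm at most $C/I$, so $(U^n)^{\phi_n}$ converges. Approximating $A_0$ by bounded continuous kernels shows that $(A_0^n)^{\phi_n}\to A_0^\phi$. Thus the relabeled curves converge at rational times, and therefore locally uniformly.

{\bf Removal of the cut-off.} We may assume that $T_n\to T_\infty\in[0,\infty]$. By Lemma \ref{lemma gates}, the limit is a gradient flow on $[0,T_\infty)$. If $T_\infty$ were finite, its displacement at time $T_\infty$ would be at least $1+\sqrt{T_\infty\Risk(A_0)}$. This contradicts Lemma \ref{lemma energy}.
\end{proof}

The bound $O(t^{(L+1)/2})$ on the path-norm in \cite[Section 5]{EW} uses only the displacement bound of Lemma \ref{lemma energy}. It therefore holds for these solutions.

\subsection{Failure of uniqueness}
For one hidden layer, regular data and the condition $\|c_\theta\|\leq\|b_\theta\|$ give uniqueness \cite{W}. For two hidden layers they do not.

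\begin{example}\label{example nonunique}
Let $L=2$, let $x$ be uniform on $[-1,1]^d$, and let $\Psi(u,y)=\frac12(u-1)^2$. Give every neuron of the first layer the weights $(0,\dots,0,1)$. Connect the two halves of $\Omega_1$ to $\Omega_2$ with weights $+1$ and $-1$, and set the output weights to $1$. Then $\|b_\theta\|=\|c_\theta\|=1$ on $\Oh$ and $z\equiv0$ on $\Omega_2$.

With the gate $0$ on $\Omega_2$, the constant curve is a gradient flow. With the gate $1$, we obtain the smooth gradient flow for $f=\frac a2(b_+w_++b_-w_-)$, starting at $a=w_\pm=1$ and $b_\pm=\pm1$. It has $\dot f(0)=2$, and all its pre-activations are positive for $t>0$. It is thus a second solution.
\end{example}

\section{Rough initialization}\label{section rough}

From now on, we make the following assumptions.
\begin{enumerate}
\item[(A1)] The input distribution has a bounded Lebesgue density, and $d\geq16$.
\item[(A2)] Each of the layers $2,\dots,L$ reads layer $1$.
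\end{enumerate}
Nothing further is assumed about the labels. Assumption (A2) holds for plain networks with two hidden layers, and at every depth for hidden layers which are densely connected as in \cite{HLMW}. We call $A\in\A$ {\em balanced} if $\|c_\theta\|\leq\|b_\theta\|$ almost everywhere on $\Omega_1$.

\begin{definition}\label{def rough}
The weights $A_0\in\A$ are {\em rough} if there are $C_0,\tau>0$ such that the following hold.
\begin{enumerate}
\item[(R1)] $A_0$ is balanced, and $\|b_\theta\|+\|c_\theta\|\leq C_0$ on $\Omega_2\cup\dots\cup\Omega_L$.
\item[(R2)] There are disjoint sets $S_j\subseteq\Omega_1$, $j\in\N$, of measure $m_j=j^{-1-o(1)}$, on which $b_\theta$ equals a unit vector $\omega_j\in S^d$. The points $\omega_j$ with $j\in I_n:=\{2^n,\dots,2^{n+1}-1\}$ are $\kappa_n$-dense in $S^d$, where $\kappa_n=2^{-n/d+o(n)}$.
\item[(R3)] For $2\leq\ell\leq L$ and $\theta\in\Omega_\ell$, the function $b_\theta$ has a constant value $\tau g_j(\theta)$ on $S_j$. If $\theta$ is uniformly distributed in $\Omega_\ell$, then the conditional law of $(g_j(\theta))_j$, given $b_\theta$ outside $\bigcup_jS_j$, is at most $C_0$ times the law of independent standard Gaussians.
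\end{enumerate}
\end{definition}

\begin{example}
Let $m_j$ be proportional to $1/(j\log^2(j+1))$ with $\sum_j m_j=1$, and consider the three-layer network
\[
f(x)=\E_{a,g}\bigg[a\,\sigma\bigg(\frac12\sum_{j=1}^\infty m_j\,g_j\,\sigma(\omega_j\cdot x)\bigg)\bigg].
\]
Here $a$ is a bounded random variable, and $g$ is a standard Gaussian sequence conditioned on $\sum_j m_jg_j^2\leq2$. If the $\omega_j$ are drawn independently and uniformly from $S^d$, the weights are almost surely rough.
\end{example}

\begin{lemma}\label{lemma dense}
Rough weights are dense among balanced weights.
\end{lemma}

\begin{proof}
Approximate a balanced kernel by a step function. Restore the balance by multiplying $c_\theta$ by $\min\{1,\|b_\theta\|/\|c_\theta\|\}$ on $\Omega_1$, which changes the error by at most a constant factor. Divide a subset of $\Omega_1$ of measure $\tau$ into sets $S_j$, and overwrite their incoming weights as in (R2).

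On each step interval of each later layer, let $g$ have the law of a Gaussian sequence conditioned on $\sum_jm_jg_j^2\leq2\tau$. This event has probability at least $1/2$, so (R3) holds. On $S_j$ we have $\|c_\theta\|^2\leq2L\tau^2$, so (R1) holds for small $\tau$. The kernel has changed by $O(\sqrt\tau)$.
\end{proof}

\begin{theorem}[Uniqueness and mean field limit]\label{thm main}
Assume (A1) and (A2), and let $A_0$ be rough.
\begin{enumerate}
\item Exactly one gradient flow $A$ starts at $A_0$. It belongs to $C^1([0,\infty);\A)$. The risk is Fr\'echet differentiable at every $A_t$, and $\dot A_t=-\nabla\Risk(A_t)$. For every relabeling $\phi$, the only gradient flow starting at $A_0^\phi$ is $A^\phi$.
\item For every $T>0$ there are $C,\eps_0>0$ with the following property. Let $\P_N$ be the empirical measure of $N$ independent samples from $\P$, and let $p\in(0,1)$. With probability at least $1-p$, every gradient descent trajectory $A'$ for $\P_N$ with step size $\eta\geq0$ and
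\[
\|A'_0-A_0\|+\sqrt\eta+(pN)^{-1/2}\leq\eps\leq\eps_0
\]
satisfies
\begin{equation}\label{eq main}
\sup_{t\leq T}\|A'_t-A_t\|\leq\eps\,\exp\big(C\log^{3/5}(1/\eps)\big).
\end{equation}
For $\P$ in place of $\P_N$, the same holds deterministically and without the term $(pN)^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The weights $A_0'$ need not be rough or balanced. In particular, they can describe a finite network, such as the average of $A_0$ over the cells of a fine grid. By \eqref{eq lipschitz}, the network functions then converge uniformly on $[0,T]\times K$. The constant $C$ depends on $d$, but the exponents in \eqref{eq main} do not.
\end{remark}

\section{Level sets of pre-activations}\label{section level}

Fix $T>0$, any gradient flow with rough initial weights, and an exponent
\[
\frac53<\alpha<\frac{2d}{d+3}.
\]
Such an $\alpha$ exists precisely when $d\geq16$. For functions on a layer, we use the Orlicz norm $\|X\|_{\psi}=\inf\{\lambda>0:\int\exp(|X/\lambda|^\alpha)\,\d\pi\leq2\}$. Up to constants, a bound on this norm is equivalent to $\pi(|X|>Ck^{1/\alpha})\leq Ce^{-k}$ for all $k\geq1$.

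\begin{theorem}[Level set estimate]\label{thm level}
For $2\leq\ell\leq L$, $t\leq T$ and $0<\delta\leq1$, the function $\theta\mapsto\P(|z_\theta(t,\cdot)|\leq\delta)$ on $\Omega_\ell$ satisfies
\[
\big\|\,\P\big(|z_\theta(t,\cdot)|\leq\delta\big)\big\|_\psi\leq C\delta.
\]
\end{theorem}

\subsection{Gaussian fields which cannot be flattened}
We begin with a general statement. Its hypothesis says that the value of a field at a point cannot be predicted well from averages of the field.

\begin{lemma}\label{lemma gaussian}
Let $a>0$ and $\delta_n=2^{-an}$. For $n\geq n_1$, let $\Phi_n:K\to\R^{I_n}$ be continuous with $\sum_n\sup_K|\Phi_n|^2<\infty$. Assume that
\begin{equation}\label{eq unpredictable}
\Big|\Phi_n(x)-\int\Phi_n\,\nu\,\d\P\Big|^2+\delta_n^{2+\alpha}\|\nu\|^2_{L^2(\P)}\geq\delta_n^2\qquad\text{for all }x\in K,\ \nu\in L^2(\P).
\end{equation}
Let $Y=\sum_ng^n\cdot\Phi_n$, with independent standard Gaussian vectors $g^n$. Let $\U\subseteq C^0(K)$ satisfy $\H(\U,\delta)\leq M\delta^{-\beta}$ for $0<\delta\leq1$, and let $0<\gamma\leq1$ with $\gamma<\alpha-\beta$.

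Then for every measurable $u_0:K\to\R$, every $0<\delta\leq1$ and every $k\geq1$, with probability at least $1-e^{-k}$,
\[
\sup_{u\in\U}\P\big(|u_0+Y+u|\leq\delta\big)\leq C\,\big(k^{1/\alpha}+M\big)\,\delta^\gamma.
\]
The constant depends only on $a,\alpha,\beta,\gamma$ and $n_1$.
\end{lemma}

\begin{proof}
{\bf Decomposition of the field.} Put $\lambda_n=\delta_n^{2+\alpha}$, $\Sigma_n=\int\Phi_n\otimes\Phi_n\,\d\P$ and $R_n=\lambda_n(\Sigma_n+\lambda_n)^{-1}$. The minimum over $\nu$ of the left hand side of \eqref{eq unpredictable} is $\Phi_n(x)\cdot R_n\Phi_n(x)$. We may write $g^n=R_n^{1/2}\xi^n+(I-R_n)^{1/2}\tilde\xi^n$ with independent standard Gaussian vectors. The field $Y_n=\xi^n\cdot R_n^{1/2}\Phi_n$ then has two properties:
\begin{equation}\label{eq two properties}
\operatorname{Var}Y_n(x)\geq\delta_n^2\ \text{ for all }x\in K,\qquad \xi^n\mapsto Y_n\in L^2(\P)\ \text{ has norm at most }\sqrt{\lambda_n}.
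\end{equation}
Let $n_0$ be the first $n\geq n_1$ with $\delta_n\leq k^{-1/\alpha}$. We condition on all $\tilde\xi^n$ and on the levels $n<n_0$, and absorb their contribution into $u_0$. We may thus assume that $Y=\sum_{n\geq n_0}Y_n$. The series converges in $L^2(\P)$ almost surely.

{\bf A martingale.} Let $\varphi_v$ be the centered Gaussian density with variance $v$. Define
\[
\rho_n=\max\{\delta_n,\delta\},\qquad v_n(x)=\delta^2+\sum_{i\geq n}\operatorname{Var}Y_i(x)\geq\rho_n^2,
\]
\[
G_n(u)=\bigg(\int\varphi_{v_n(x)}\Big(u_0(x)+u(x)+\sum_{n_0\leq i<n}Y_i(x)\Big)\,\d\P\bigg)^{1/2}.
\]
For fixed $u$, the sequence $G_n(u)^2$ is a martingale. Given the levels below $n$, the mean of $G_{n+1}(u)$ is therefore at most $G_n(u)$.

The function $\sqrt{\varphi_v}$ has Lipschitz constant $Cv^{-3/4}$. By \eqref{eq two properties}, $G_{n+1}(u)$ is a Lipschitz function of $\xi^n$ with constant $C\rho_n^{-3/2}\sqrt{\lambda_n}$. Gaussian concentration (Theorem \ref{thm concentration}) shows that for every $k'>0$,
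\begin{equation}\label{eq increment}
G_{n+1}(u)\leq G_n(u)+C\big(\lambda_n\rho_n^{-3}k'\big)^{1/2}\qquad\text{with probability at least }1-e^{-k'}.
\end{equation}

{\bf Dependence on $u$.} Choose $\epsilon>0$ such that $\beta'=(1+2\epsilon)\beta$ satisfies $\gamma<\alpha-\beta'$. Let $\rho\leq1$, $v\geq\rho^2$ and $|y-y'|\leq2\rho^{1+2\epsilon}$. If $|y'|\leq\rho^{-\epsilon}\sqrt v$, then $\varphi_v(y')\leq e^{4\rho^\epsilon}\varphi_v(y)$. Otherwise $\varphi_v(y')\leq\rho^{-1}\exp(-\rho^{-2\epsilon}/2)\leq C\rho^{2\epsilon}$. Hence
\begin{equation}\label{eq change}
G_n(u')\leq e^{2\rho_n^\epsilon}G_n(u)+C\rho_n^\epsilon\qquad\text{if }\|u-u'\|_\infty\leq2\rho_n^{1+2\epsilon}.
\end{equation}

{\bf Chaining.} Take minimal $\rho_n^{1+2\epsilon}$-nets $\U_n$ of $\U$, and let $u_n\in\U_n$ approximate $u\in\U$. Once $\rho_n=\delta$, we keep both the net and $u_n$ fixed. Apply \eqref{eq increment} to all points of $\U_{n+1}$ with
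\[
k'=k+(n-n_0+1)+M\rho_{n+1}^{-\beta'},
\]
and denote the resulting increment by $\iota_n$. The total failure probability over all $n\geq n_0$ is at most $e^{-k}$. We have
\[
\lambda_n\rho_n^{-3}\leq\delta_n^{\alpha-1},\qquad\lambda_n\rho_n^{-3-\beta'}\leq\delta_n^{\alpha-\beta'-\gamma}\,\delta^{\gamma-1},\qquad \delta_{n_0}^{\alpha-1}k\leq k^{1/\alpha}.
\]
Summing geometric series gives $\sum_n\iota_n\leq C(k^{1/\alpha}+M\delta^{\gamma-1})^{1/2}$.

We now start from $G_{n_0}^2\leq1/\delta_{n_0}\leq Ck^{1/\alpha}$ and alternate between \eqref{eq change} and \eqref{eq increment}. Estimate \eqref{eq change} is needed only while $\rho_n=\delta_n$, so its errors are summable. For all $u\in\U$ and $n\geq n_0$, we obtain
\[
G_n(u_n)^2\leq C\big(k^{1/\alpha}+M\delta^{\gamma-1}\big).
\]
As $n\to\infty$, the left hand side tends to $\int\varphi_{\delta^2}(u_0+Y+u_\infty)\,\d\P$, where $\|u_\infty-u\|_\infty\leq\delta$. This integral is at least $c\,\delta^{-1}\P(|u_0+Y+u|\leq\delta)$.
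\end{proof}

\subsection{The first hidden layer}
We show that the features of the first layer satisfy \eqref{eq unpredictable} at all times. Since $\P$ has a bounded density and compact support,
\begin{equation}\label{eq slab}
\P(|w\cdot x|\leq\delta)\leq C\delta/|w|\qquad\text{for all }w\in\R^{d+1}\setminus\{0\}.
\end{equation}
For $\theta\in\Omega_1$, write $w=b_\theta$ and $c=c_\theta$. By Lemma \ref{lemma energy}, the inequality $\|c\|\leq|w|$ persists in time. Thus \eqref{eq neuron} becomes $(\dot w,\dot c)=-F_t(w,c)$ with
\[
F_t(w,c)=\Big(\int1_{\{w\cdot x>0\}}\langle c,B_t\rangle\,x\,\d\P,\ \int\sigma(w\cdot x)\,B_t\,\d\P\Big).
\]
The signs of $w\cdot x$ and $w'\cdot x$ can differ only where $|w\cdot x|\leq C|w-w'|$. By \eqref{eq slab},
\begin{equation}\label{eq first lipschitz}
\|F_t(w,c)-F_t(w',c')\|\leq C\big(|w-w'|+\|c-c'\|\big)\qquad\text{whenever }\|c\|\leq|w|.
\end{equation}
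In particular, almost all neurons in $S_j$ keep a common weight vector $w_j(t)$, and $|w_j(t)|\leq C$.

\begin{lemma}\label{lemma first}
There are $a$ and $n_1$ such that, for every $t\leq T$, the maps
\[
\Phi_n(x)=\big(\tau\,m_j\,\sigma(w_j(t)\cdot x)\big)_{j\in I_n}
\]
satisfy the hypotheses on $\Phi_n$ in Lemma \ref{lemma gaussian}.
\end{lemma}

\begin{proof}
The summability is clear. It remains to prove \eqref{eq unpredictable}.

{\bf The directions stay dense.} The field $F_t$ is locally Lipschitz on $\{w\neq0\}$ and conserves $|w|^2-\|c\|^2$. For $\omega\in S^d$, let $\Theta_t(\omega)$ be the $w$-component of its trajectory starting at $(\omega,0)$. Then $|\Theta_t|\geq1$, and $\Theta_t$ is Lipschitz by \eqref{eq first lipschitz}. The map $\Theta_t/|\Theta_t|$ on $S^d$ is homotopic to the identity, hence surjective. With $\kappa=\kappa_n$, the directions of $\Theta_t(\omega_j)$, $j\in I_n$, are therefore $C\kappa$-dense in $S^d$.

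Let $c_j$ be the outgoing weights on $S_j$. The pair $(w_j,c_j-c_j(0))$ starts at $(\omega_j,0)$. It solves the same equation up to an error of at most $C\int|\langle c_j(0),B_t\rangle|\,\d\P$. By (R3), we have $\|\sum_j\lambda_jc_j(0)\|^2\leq C\sum_j\lambda_j^2$ for all coefficients $\lambda_j$. By duality, $\sum_j\langle c_j(0),B_t\rangle^2\leq C$. Gronwall's inequality now gives
\[
\sum_j|w_j(t)-\Theta_t(\omega_j)|^2\leq C.
\]
Call $j\in I_n$ {\em regular} if $|w_j(t)-\Theta_t(\omega_j)|\leq\kappa$. At most $C\kappa^{-2}$ indices are not regular.

{\bf Choice of balls.} Fix $x_0\in K$ and a unit vector $e\perp x_0$ in $\R^{d+1}$. We use Euclidean coordinates $u\in\R^d$ on the plane $e+e^\perp$, centered at $e$, with the first axis along $x_0$. The {\em position} of a vector $w$ with $w\cdot e>0$ is the point $w/(w\cdot e)$ of this plane. On the plane, $\sigma(w\cdot x_0)=|x_0|\,\sigma(u_1)$ with $|x_0|\geq1$.

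Let $s=(d+3)/2$. There is $\epsilon_1>0$ such that
\begin{equation}\label{eq kink}
\sup_{u\in X}|\sigma(u_1)-P(u)|\geq\epsilon_1
\end{equation}
for every $\epsilon_1$-dense subset $X$ of the unit ball and every polynomial $P$ of degree less than $s$. Indeed, a sequence of counterexamples would be bounded by Markov's inequality for polynomials, and a subsequence would converge to a polynomial equal to $\sigma(u_1)$.

For a constant $R$ and large $n$, choose $c(R\kappa)^{1-d}$ balls of radius $R\kappa$ which are centered on $\{u_1=0\}$ and whose doubles are disjoint subsets of $\{|u|<1\}$. Discard a ball if its double contains the position of $\Theta_t(\omega_j)$ for an index $j$ which is not regular. Since $d-1>2$, at least half of the balls remain. In each of them, the positions $u^j$ of the regular $w_j(t)$ are $C\kappa$-dense, with $C$ independent of $R$. We fix $R\geq C/\epsilon_1$.

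{\bf Averages are smooth.} For $\nu\in L^2(\P)$, let $V(w)=\int\sigma(w\cdot x)\,\nu(x)\,\d\P$. Project $x$ radially to $S^d$. Since $\P$ has a bounded density, Theorem \ref{thm smoothing} gives $\|V\|_{H^s(\{|u|<1\})}\leq C\|\nu\|_{L^2(\P)}$.

On each remaining ball $\mathcal B$, Theorem \ref{thm BH} approximates $V$ uniformly by a polynomial of degree less than $s$, with error $C\kappa^{3/2}|V|_{H^s(\mathcal B)}$. The rescaled form of \eqref{eq kink} yields
\[
c\,\kappa^2\leq\sum_{u^j\in\mathcal B}\big||x_0|\,\sigma(u^j_1)-V(u^j)\big|^2+\kappa^3|V|^2_{H^s(\mathcal B)}.
\]
We sum over the balls. Both $\sigma(w\cdot x_0)$ and $V$ are positively homogeneous, and $w_j(t)\cdot e\geq c$ for the indices involved. Thus
\[
\sum_{j\in I_n}\big|\sigma(w_j(t)\cdot x_0)-V(w_j(t))\big|^2+\kappa^3\|\nu\|^2_{L^2(\P)}\geq c\,\kappa^{3-d}.
\]
Multiplying by $\tau^2\min_{I_n}m_j^2=2^{-2n+o(n)}$, we find
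\[
\Big|\Phi_n(x_0)-\int\Phi_n\nu\,\d\P\Big|^2+2^{-(2+3/d)n+o(n)}\|\nu\|_{L^2(\P)}^2\geq2^{-(1+3/d)n+o(n)},
\]
uniformly in $t$, $x_0$ and $\nu$. Since $\alpha<2d/(d+3)$, we can choose $a$ with $2a>1+3/d$ and $(2+\alpha)a<2+3/d$. Then \eqref{eq unpredictable} holds for large $n$.
\end{proof}

The last step is a sampling inequality. Related estimates for approximation by ReLU neurons with fixed, well-distributed weights can be found in \cite{LMX}.

\subsection{Entropy of the trained part}
Fix $2\leq\ell\leq L$ and $t\leq T$. For $\theta\in\Omega_\ell$, the trained part of the pre-activation is
\[
u_\theta(x)=\langle b_\theta(t)-b_\theta(0),H_t(x)\rangle.
\]
The better we control the level sets, the smaller the class of these functions becomes. We discard the null set of neurons for which (R1) or \eqref{eq neuron}--\eqref{eq neuron bound} fail.

\begin{lemma}\label{lemma entropy}
Let $0\leq\gamma\leq1$ and $\Lambda\geq1$. Let $\U$ consist of the functions $u_\theta$ for all $\theta\in\Omega_\ell$ such that
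\begin{equation}\label{eq good neuron}
\int_0^T\P\big(|z_\theta(t',\cdot)|\leq\epsilon\big)\,\d t'\leq\Lambda\epsilon^\gamma\qquad\text{for all }0<\epsilon\leq1.
\end{equation}
Then $\H(\U,\delta)\leq C\Lambda\,\delta^{-2/(2+\gamma)}$ for $0<\delta\leq1$.
\end{lemma}

\begin{proof}
{\bf The linear map.} By \eqref{eq neuron}, we have $u_\theta=-\mathcal K\mu_\theta$, where
\[
(\mathcal K\mu)(x)=\Big\langle\int_0^t\!\!\int\mu\,H\,\d\P\,\d t',\ H_t(x)\Big\rangle.
\]
If $\mu$ ranges over the unit ball of $L^1(\d t'\otimes\P)$, the integral lies in the closed convex hull of the vectors $\pm H_{t'}(x')$. By Theorem \ref{thm sudakov}(1), this hull is covered by $e^{C/\delta}$ balls of radius $\sqrt\delta$. By Theorem \ref{thm sudakov}(2), the image of each of them in $C^0(K)$ is covered by $e^{C/\delta}$ balls of radius $\delta$. Hence $\mathcal K$ maps an $L^1$-ball of radius $\varrho$ to a set of $\delta$-entropy at most $C\varrho/\delta$.

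{\bf The forcing.} By (R1) and \eqref{eq neuron}--\eqref{eq neuron bound}, the paths $b_\theta$ and $c_\theta$ lie in a fixed ball of the Hilbert space $H^1([0,T];L^2(\Omega))$. On this space, the functionals $b\mapsto\langle b(t'),H_{t'}(x)\rangle$ depend H\"older continuously on $(t',x)$. The functionals $c\mapsto\langle c(t'),B_{t'}(x,y)\rangle$ are uniformly bounded. By Theorem \ref{thm sudakov}(2) and (3), we can divide the neurons into $e^{C/\epsilon^2}$ groups such that, within each group,
\[
\|z_\theta-z_{\theta'}\|_{C^0([0,T]\times K)}\leq\epsilon,\qquad\|\langle c_\theta-c_{\theta'},B\rangle\|_{L^2(\d t'\otimes\P)}\leq\epsilon.
\]
Where $|z_\theta|>\epsilon$, the two pre-activations have the same non-zero sign. Thus \eqref{eq forcing} and \eqref{eq good neuron} give $\|\mu_\theta-\mu_{\theta'}\|_{L^1}\leq C\Lambda\epsilon^\gamma$. Consequently
\[
\H(\U,\delta)\leq C\epsilon^{-2}+C\Lambda\epsilon^\gamma/\delta,
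\]
and we choose $\epsilon=\delta^{1/(2+\gamma)}$.
\end{proof}

\subsection{Proof of the level set estimate}

\begin{proof}[Proof of Theorem \ref{thm level}]
Call $\gamma\in[0,1]$ {\em admissible} if
\[
\big\|\,\P(|z_\theta(t,\cdot)|\leq\delta)\big\|_\psi\leq C\delta^\gamma\qquad\text{for all }t\leq T,\ 0<\delta\leq1.
\]
Clearly $0$ is admissible. We must show that $1$ is.

Suppose that $\bar\gamma$ is admissible, and let $0\leq\gamma<\bar\gamma$ or $\gamma=\bar\gamma=0$. Let $\Lambda_\theta\geq1$ be the smallest constant for which \eqref{eq good neuron} holds. Then $\|\Lambda_\theta\|_\psi\leq C$. For $\gamma=0$ this is trivial. Otherwise, it follows by applying the triangle inequality to
\[
\Lambda_\theta\leq1+2\sum_{i\geq0}2^{i\gamma}\int_0^T\P\big(|z_\theta(t',\cdot)|\leq2^{-i}\big)\,\d t'.
\]
Fix $k\geq1$ and $t\leq T$. By Lemma \ref{lemma entropy}, outside a set of neurons of measure $Ce^{-k}$, the function $u_\theta$ belongs to a class $\U$ with
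\[
\H(\U,\delta)\leq Ck^{1/\alpha}\delta^{-2/(2+\gamma)}.
\]
By (R3), the pre-activation has the form
\[
z_\theta(t,x)=u_{0,\theta}(x)+\sum_j\tau\,m_j\,g_j(\theta)\,\sigma(w_j(t)\cdot x)+u_\theta(x),
\]
where $u_{0,\theta}$ is determined by $b_\theta(0)$ outside $\bigcup_j S_j$.

The trained part $u_\theta$ depends on $g(\theta)$ in an unknown way. However, the class $\U$ and the vectors $w_j(t)$ are fixed by the solution and do not depend on $\theta$. We condition on $b_\theta(0)$ outside $\bigcup_jS_j$ and replace the law of $g$ by the Gaussian law, at the cost of a factor $C_0$. We also condition on the levels $n<n_1$ and absorb them into $u_{0,\theta}$. Lemmas \ref{lemma gaussian} and \ref{lemma first} then give
\[
\pi\Big(\Big\{\theta\in\Omega_\ell:\P\big(|z_\theta(t,\cdot)|\leq\delta\big)>Ck^{1/\alpha}\delta^{\gamma'}\Big\}\Big)\leq Ce^{-k}
\]
for every $\gamma'\in(0,1]$ with $\gamma'<\alpha-2/(2+\gamma)$. All such $\gamma'$ are therefore admissible. Since
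\[
\alpha-\frac2{2+\gamma}\geq\gamma+\Big(\alpha-\frac53\Big)\qquad\text{for }0\leq\gamma\leq1,
\]
we reach the exponent $1$ after finitely many steps.
\end{proof}

\section{Stability and the mean field limit}\label{section stability}

\subsection{The error of linearization}
To second order, a ReLU network deviates from its linearization as a smooth network does, except at neurons which change sign.

\begin{lemma}\label{lemma remainder}
Let $A,A'$ lie in a bounded subset of $\A$. Put $\Delta=A'-A$ and $D(\theta)=\sup_{x\in K}|z_{A'}(x)(\theta)-z_A(x)(\theta)|$. Then $\|D\|\leq C\|\Delta\|$. For all $q\in Q(A,x)$ and $q'\in Q(A',x)$, both
\[
\big|f_{A'}(x)-f_A(x)-\langle q,\Delta h_A(x)\rangle\big|\qquad\text{and}\qquad\big|f_{A'}(x)-f_A(x)-\langle q',\Delta h_{A'}(x)\rangle\big|
\]
are at most
\[
C\|\Delta\|^2+C\int_{\Oh}\|c_\theta\|\,D\,1_{\{|z_A(x)|\leq D\}}\,\d\pi,
\]
where $c_\theta$ denotes the outgoing weights in $A$.
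\end{lemma}

\begin{proof}
We mark quantities belonging to $A'$ by a prime. By \eqref{eq lipschitz}, $D(\theta)\leq C\|b'_\theta-b_\theta\|+C\|b_\theta\|\,\|\Delta\|$, which gives the first claim. Pairing $z'-z=\Delta h+\Delta(h'-h)+A(h'-h)$ with $q$ yields
\[
f'-f-\langle q,\Delta h\rangle=\langle q,\Delta(h'-h)\rangle+\int_{\Oh}\big[(A^*q)(h'-h)-q\,(z'-z)\big]\,\d\pi.
\]
By Lemma \ref{lemma gates}, the integrand is at most $C\|c_\theta\|D$ in absolute value and vanishes where $zz'>0$. Where $zz'\leq0$, we have $|z|\leq D$. For the second expression, we exchange $A$ and $A'$ and use that $\int\|c'_\theta-c_\theta\|D\,\d\pi\leq C\|\Delta\|^2$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm main}]
We first prove the second claim for an arbitrary gradient flow $A$ with rough initial weights. Let $0<\eps<1/2$ and $\Lambda=\log^{3/5}(1/\eps)$.

{\bf Sign changes.} We claim that for all $t\leq T$ and all non-negative $D\in L^2(\Oh)$,
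\begin{equation}\label{eq sign changes}
\int_{\Oh}\|c_\theta(t)\|\,D(\theta)\,\P\big(|z_\theta(t,\cdot)|\leq D(\theta)\big)\,\d\pi\leq C\Lambda\big(\|D\|^2+\eps^2\big).
\end{equation}
On $\Omega_1$, this follows from \eqref{eq slab} and $\|c_\theta\|\leq\|b_\theta\|$. On the other layers, $\|c_\theta\|\leq C$. Call a neuron there good if $\P(|z_\theta(t,\cdot)|\leq\delta)\leq C_1\Lambda\delta$ for all $\delta=2^i\eps\leq1$ with $i\geq0$.

Good neurons satisfy $\P(|z_\theta|\leq D)\leq C\Lambda(D+\eps)$, which gives the right contribution. By Theorem \ref{thm level} and $\alpha>5/3$, the remaining neurons have measure at most $\eps^2$ if $C_1$ is large. They contribute at most $C\eps\|D\|$.

{\bf Sampling errors.} By Theorem \ref{thm level} and \eqref{eq slab}, for each $t$ we have $\P(z_\theta(t,\cdot)=0)=0$ for almost every hidden neuron with $c_\theta(t)\neq0$. Thus $Q(A_t,x)$ is a single point for $\P$-almost every $x$. We define $q_t(x)$ for all $x$ by the gate $1_{\{z>0\}}$.

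Let $v_t$ and $\hat v_t$ be the integrals of $r_{A_t}\Pi(q_t\otimes h_{A_t})$ with respect to $\P$ and $\P_N$, and set
\[
\zeta_t^2=\|\hat v_t-v_t\|^2+\int_{\Oh}\|c_\theta(t)\|^2\,\sup_{\delta\geq0}\big|(\P_N-\P)(|z_\theta(t,\cdot)|\leq\delta)\big|^2\,\d\pi.
\]
The curve $A$ does not depend on the sample. The variance formula in Hilbert space and the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} therefore give $\E\zeta_t^2\leq C/N$. With probability at least $1-p$, we have $\int_0^T\zeta_t^2\,\d t\leq C/(pN)\leq C\eps^2$. If $A'$ is trained on $\P$, then $\zeta=0$.

{\bf Comparison.} Let $e_t=\|A'_t-A_t\|$, and consider times before $e_t$ reaches $1$. Write $\dot A'_t=-v'_t$, and let $\bar A_t$ be the point at which this velocity is evaluated. Then $\|\bar A_t-A'_t\|\leq C\eta$, so
\[
\frac12\frac{\d}{\d t}e_t^2=-\langle v'_t-v_t,A'_t-A_t\rangle\leq\big|\langle v'_t-\hat v_t,\bar A_t-A_t\rangle\big|+C\eta+\zeta_te_t.
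\]
We apply Lemma \ref{lemma remainder} to $A_t$ and $\bar A_t$. Since the residual is bounded and Lipschitz in $f$, the first term on the right is at most
\[
C\|\bar A_t-A_t\|^2+C\int_{\Oh}\|c_\theta\|\,D\,\P_N(|z_\theta|\leq D)\,\d\pi,\qquad\text{where }\|D\|\leq C(e_t+\eta).
\]
Replacing $\P_N$ by $\P$ costs at most $C\zeta_t\|D\|$. With \eqref{eq sign changes} and $\eta\leq\eps^2$, we obtain
\[
\frac{\d}{\d t}e_t^2\leq C\Lambda\,(e_t^2+\eps^2)+C\zeta_t^2.
\]
Gronwall's inequality gives $e_t\leq\eps e^{C\Lambda}$. This is smaller than $1$ if $\eps\leq\eps_0$, so the bound holds up to time $T$. This proves \eqref{eq main}.

{\bf Existence and uniqueness.} Letting $\eps\to0$ in \eqref{eq main} shows that at most one gradient flow starts at given rough weights. Roughness is preserved by relabeling.

Now run gradient descent from $A_0$ with step sizes $\eta_n\to0$. Theorem \ref{thm existence} provides a global gradient flow from some $A_0^\phi$. By \eqref{eq main}, the curves $(A^n)^\phi$ converge to it. Since relabeling is an isometry, the curves $A^n$ themselves form a Cauchy sequence, locally uniformly in time. By Lemma \ref{lemma gates}, their limit is a gradient flow from $A_0$.

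{\bf Regularity.} Since $Q(A_t,x)$ is a single point for almost every $x$, Lemma \ref{lemma gates}(2) and dominated convergence show that $v_t$ is continuous. Lemma \ref{lemma remainder} and \eqref{eq sign changes} with $\eps=\|\Delta\|$ give
\[
\big|\Risk(A_t+\Delta)-\Risk(A_t)-\langle v_t,\Delta\rangle\big|\leq C\|\Delta\|^2\log^{3/5}(1/\|\Delta\|)
\]
for small $\Delta$. Thus $v_t=\nabla\Risk(A_t)$.
\end{proof}

\subsection{Generic well-posedness}
The balanced weights form a closed subset of $\A$, and hence a complete metric space.

\begin{corollary}\label{cor generic}
Assume (A1) and (A2). For all $A_0$ in a dense $G_\delta$-subset of the balanced weights, exactly one gradient flow starts at $A_0$. All gradient descent trajectories with $A_0^n\to A_0$ and $\eta_n\to0$ converge to it, locally uniformly on $[0,\infty)$.
\end{corollary}

\begin{proof}
Fix $i\in\N$. By Theorem \ref{thm main}, every rough kernel has an open neighborhood such that all trajectories which start in it with sufficiently small step size $\eta\geq0$ stay within $1/i$ of each other on $[0,i]$. The union $\mathcal G_i$ of these neighborhoods is open, and it is dense among balanced weights by Lemma \ref{lemma dense}. By Baire's theorem, $\bigcap_i\mathcal G_i$ is dense as well.

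For $A_0$ in this intersection, any two gradient flows coincide, and the trajectories in the statement form a Cauchy sequence. Their limit is a gradient flow by Lemma \ref{lemma gates}.
\end{proof}

\section{Conclusion}\label{section conclusion}

The gradient flow of \cite{EW} has global weak solutions at every depth. Under (A1) and (A2), rough initial weights make it a classical evolution which describes gradient descent on finite networks and finite samples. The regularity comes from the randomness of the initialization, which the dynamics cannot remove in finite time.

Our results leave the following questions open.
\begin{enumerate}
\item We do not prove uniqueness for plain networks with three or more hidden layers. The missing ingredient is an analogue of Lemma \ref{lemma first} for the features of a deeper layer, whose kinks are curved.
\item The condition $d\geq16$ comes from comparing $2d/(d+3)$ with $5/3$. We do not expect it to be optimal. The tail bounds require only $\alpha>1$, which would allow $d\geq4$.
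\item The decay $m_j=j^{-1-o(1)}$ places the initial weights close to the boundary of square-integrability. We do not know whether smooth, non-degenerate initial weights can lose uniqueness in finite time.
\item For general initial weights, we do not know whether the relabeling in Theorem \ref{thm existence} can be avoided.
\item Our constants depend on $T$. We make no claim about convergence of the risk to its infimum as $t\to\infty$.
\end{enumerate}

\appendix
\section{A brief review of the classical tools}

\subsection{Gaussian processes}
The next two results can be found in \cite[Chapters 1, 3 and 11]{LT}.

\begin{theorem}\label{thm concentration}
Let $\xi$ be a standard Gaussian vector and $G$ a function with Lipschitz constant $\lambda$. Then $G(\xi)\leq\E G(\xi)+\lambda\sqrt{2k}$ with probability at least $1-e^{-k}$.
\end{theorem}

\begin{theorem}\label{thm sudakov}
Let $(X_\upsilon)_{\upsilon\in\Upsilon}$ be a bounded family in a separable Hilbert space, and let $\mathcal F=\{\upsilon\mapsto\langle b,X_\upsilon\rangle:\|b\|\leq1\}$. In (1) and (2), assume that $\Upsilon$ is a compact subset of a Euclidean space and that $X$ is H\"older continuous. Then each of the following sets has $\epsilon$-entropy at most $C\epsilon^{-2}$ for all $\epsilon>0$:
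\begin{enumerate}
\item the closed convex hull of the vectors $\pm X_\upsilon$, in the Hilbert norm;
\item $\mathcal F$, in the supremum norm;
\item $\mathcal F$, in $L^2$ of a finite measure on $\Upsilon$ for which $X$ is measurable.
\end{enumerate}
The constant depends only on $\Upsilon$ and the H\"older data of $X$ in (1) and (2), and on $\sup\|X_\upsilon\|$ and the total mass in (3).
\end{theorem}

The first statement is Sudakov's inequality, and the other two are the dual Sudakov inequality. In (1) and (2), the Gaussian width of the family is finite by Dudley's entropy bound.

\subsection{Sobolev spaces}
The operator in the next theorem acts on spherical harmonics of degree $n$ by a factor of size $O(n^{-(d+3)/2})$, see \cite[Appendix D]{Bach}.

\begin{theorem}\label{thm smoothing}
The map $\nu\mapsto\int_{S^d}\sigma(w\cdot x)\,\nu(x)\,\d x$ is bounded from $L^2(S^d)$ to $H^{(d+3)/2}(S^d)$.
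\end{theorem}

The last result combines the Bramble--Hilbert lemma, including its fractional version \cite{DS}, with the Sobolev embedding. The squared seminorms $|V|^2_{H^s}$ are superadditive over disjoint sets.

\begin{theorem}\label{thm BH}
Let $s>d/2$, and let $\mathcal B\subseteq\R^d$ be a ball of radius $\varrho$. For every $V\in H^s(\mathcal B)$, there is a polynomial $P$ of degree less than $s$ such that
\[
\sup_{\mathcal B}|V-P|\leq C(s,d)\,\varrho^{s-d/2}\,|V|_{H^s(\mathcal B)}.
\]
\end{theorem}

\end{document}
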